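# The price of computing ridge leverage scores on blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer (DAC) method of Cherfaoui, Kadri and Ralaivola overestimates the ridge leverage score of each of $n$ points by its score inside a block of $s$ points. We study how much is lost when the blocks are chosen as well as possible.

For the Gaussian kernel and $s=\sqrt n$, every choice of blocks can inflate the sum of the scores by a factor $n^{1/2-\delta}$, for any fixed $\delta>0$. This happens in dimension $O(\log n)$ with a polynomially small ridge.

For Matérn kernels of smoothness $\nu<1$, including the Laplace kernel, we determine the worst-case loss up to constants when each point may have its own block. Over all data sets and dimensions, the loss at points whose best block score is at least $\theta$ has order $(\log(n\theta)/\log(s\theta))^{\nu}$, for $C/s\le\theta\le c$. A greedy rule attains this bound. Disjoint blocks, as used by DAC, do not always attain it.

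**Keywords:** ridge leverage scores, Nyström approximation, lower bounds, Matérn kernels.

## 1 Introduction

The Nyström method [1] replaces an $n\times n$ Gram matrix $K$ by a low-rank matrix built from a few landmark points. If the landmarks are sampled according to overestimates of the ridge leverage scores, their number is governed by the sum of these overestimates [2, 3]. The exact scores sum to the effective dimension $d$, but they are costly to compute.

Cherfaoui, Kadri and Ralaivola [4] obtain overestimates by cutting the data into blocks of size $s$ and computing exact scores within each block. They bound the resulting sum by $d+n(1-1/m)$, where $m$ is the condition number of $K+\lambda I$. This bound is of order $n$ unless $m$ is close to one. Their algorithm leaves the partition free, so one may hope that well-chosen blocks give a sum close to $d$.

We show that the answer depends on the smoothness of the kernel.

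- For the Gaussian kernel and Matérn kernels with $\nu\ge1$, no choice of blocks helps in the worst case. All block scores can be close to $1$ while $d\le s+2$ (Theorem 2).
- For Matérn kernels with $\nu<1$, block scores of size $\theta\ge C/s$ can be too large by a factor of order $(\log(n\theta)/\log(s\theta))^\nu$, whatever the blocks (Theorem 3).
- This lower bound is tight for overlapping blocks. A block grown greedily around a point never loses more, on any data set in any dimension (Theorem 7). For $s=\sqrt n$, it gives every score above $n^{-1/2+\delta}$ to within a factor depending only on $\nu$ and $\delta$.
- For $\nu<1$ and $\log n\le s\le\sqrt n$, every partition can lose a factor $(\log n)^\nu$ (Theorem 4). On the same data, overlapping blocks do better by an unbounded factor (Corollary 8).

Section 2 fixes notation and discusses earlier work. Section 3 proves the lower bounds and Section 4 the matching upper bound. Section 5 concludes.

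## 2 Nyström method and block scores

### 2.1 Kernels and scores

Let $x_1,\dots,x_n\in\mathbb R^p$, with repetitions allowed, and let $\lambda>0$. We consider kernels
$$k(x,y)=\int_0^\infty e^{-t\|x-y\|^2}\,\mu(dt),$$
where $\mu$ is a probability measure. The Gaussian kernel has $\mu=\delta_1$. For the Matérn kernel of smoothness $\nu>0$, the measure $\mu$ has density
$$\rho(t)=t^{-1-\nu}e^{-1/t}/\Gamma(\nu).$$
The case $\nu=1/2$ is the Laplace kernel $e^{-2\|x-y\|}$. Other bandwidths amount to rescaling the data. We call a Matérn kernel *rough* if $\nu<1$. Logarithms are natural, and $c,C,C_0,\dots$ denote positive constants depending only on $\nu$.

For $i\in S\subseteq\{1,\dots,n\}$, the *block score* is
$$l_i(S):=[K_S(K_S+\lambda I)^{-1}]_{i,i},$$
where $K_S$ is the principal submatrix indexed by $S$. The exact score is $l_i:=l_i(\{1,\dots,n\})$, and $d:=\sum_i l_i$. DAC fixes a partition and returns $\hat l_i=l_i(S)$, where $S$ is the block containing $i$.

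Given overestimates $\hat l_i$ with sum $\hat d$, the sampler of [3, 4] keeps $x_i$ with probability $\min\{1,16\,\hat l_i\log(\hat d/\gamma)\}$, where $\gamma\le1$ is the failure probability. For block scores with $\hat d\ge2$, it keeps at least $\hat d$ landmarks in expectation. Our lower bounds on $\hat d$ therefore also bound the expected number of landmarks.

Products and powers of vectors are entrywise, and $\circ$ is the entrywise product of matrices. For a positive semidefinite matrix $A$, let $\|f\|_A$ be the least $a\ge0$ such that $ff^T\preceq a^2A$, or $\infty$ if there is none. If $A=\Phi\Phi^T$, then $\|f\|_A=\min\{\|w\|:\Phi w=f\}$. Thus $\|\cdot\|_A$ is a Hilbert norm on the range of $A$, and the $i$-th column of $A$ has norm $\sqrt{A_{ii}}$. If $A$ has unit diagonal, then
$$|f_j|\le\|f\|_A,\qquad (f_j-f_i)^2\le2(1-A_{ij})\|f\|_A^2. \tag{1}$$

Write $K=\Phi\Phi^T$, where $\Phi$ has rows $\phi_j^T$. Then $l_i(S)=\phi_i^T(\sum_{j\in S}\phi_j\phi_j^T+\lambda I)^{-1}\phi_i$. This gives the known variational formula (see [5])
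$$\frac1{l_i(S)}=\min_{f\in\mathbb R^n,\ f_i=1}Q_S(f),\qquad Q_S(f):=\sum_{j\in S}f_j^2+\lambda\|f\|_K^2. \tag{2}$$
In particular, $l_i(S)$ decreases as $S$ grows, and $l_i\le l_i(S)\le 1/(1+\lambda)$.

### 2.2 Earlier work on approximated scores

Cohen et al. [6] showed that leverage scores estimated from a uniform sample of size $s$ have an expected sum that is too large by a factor $O(n/s)$. Recursive and multiscale schemes [3, 7] avoid this loss by reweighting the sampled points. They do not use block scores, and our bounds do not apply to them. Lower bounds on the number of kernel evaluations, a different resource, are proved in [8].

Sums of local effective dimensions also arise in partitioned kernel ridge regression. Tandon et al. [9] assume that such a sum, with rescaled ridges, is $O(d)$. Carratino et al. [10] bound the sum used by DAC in terms of the smallest angle between the feature spaces of the blocks. Both analyses depend on having a good partition. We ask whether good blocks exist.

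Scores and kriging variances are known to be local in several low-dimensional settings. Examples are the asymptotic formulas of [5, 11] for data with a density and the screening results of [12, 13]. Greedy choice of the points used to predict at a given location is also established practice [14, 15, 16], and Algorithm 1 below is a rule of this kind. Our contribution is a guarantee for it that is uniform in the dimension, the data and the ridge, together with a matching lower bound. We know of no earlier result of this form.

## 3 Lower bounds for every choice of blocks

All our examples lie on spheres. Let $z_1,\dots,z_n\in\mathbb R^p$ be unit vectors with Gram matrix $U$, and let $x_j=\sqrt{u/2}\,z_j$ with $u>0$. Since $\|x_j-x_{j'}\|^2=u(1-U_{jj'})$,
$$K=\sum_{a\ge0}\alpha_aU^{\circ a},\qquad \alpha_a=\int e^{-tu}\frac{(tu)^a}{a!}\,\mu(dt). \tag{3}$$
Every term is positive semidefinite.

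We also use a standard fact. For any $n_0\ge2$ and $p\ge1$, there are $n_0$ unit vectors in $\mathbb R^p$ with
$$\langle z_j,z_{j'}\rangle^2\le (4\log n_0)/p\qquad(j\ne j'). \tag{4}$$
Indeed, normalized random sign vectors violate (4) for a given pair with probability at most $2/n_0^2$, by Hoeffding's inequality.

**Lemma 1.** *In the setting of (3), for every integer $q\ge0$,*
$$d\le\binom{p+q}{q}+\frac n\lambda\sum_{a>q}\alpha_a. \tag{5}$$
*If the kernel is rough, $u=2$, $n_0\ge3$ and $p\le65\log n_0$, then*
$$d\le\sqrt{n_0}+\frac{Cn}{\lambda(\log n_0)^\nu}. \tag{6}$$

*Proof.* The terms $a\le q$ of (3) sum to a matrix of rank at most $\binom{p+q}q$. The other terms have total trace $n\sum_{a>q}\alpha_a$. By Weyl's inequality, this trace bounds the sum of the eigenvalues of $K$ beyond the first $\binom{p+q}q$. An eigenvalue $\sigma$ contributes at most $\min(1,\sigma/\lambda)$ to $d$, which proves (5).

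For (6), take $q=\lfloor(\log n_0)/20\rfloor$. If $q\ge1$, then
$$\log\tbinom{p+q}q\le q\log\big(e(1+p/q)\big)\le\tfrac1{20}\log(1301e)\log n_0\le\tfrac12\log n_0,$$
because $q\log(e(1+p/q))$ increases with $q$. If $q=0$, the binomial coefficient is $1$. Markov's inequality for the Poisson law gives
$$\sum_{a>q}\alpha_a\le\int\min\Big(1,\frac{2t}{q+1}\Big)\rho(t)\,dt\le C(q+1)^{-\nu}.\qquad\square$$

We begin with smooth kernels. Part (a) below uses the familiar polynomial behaviour of kernels on a small cluster [17]. Part (b) shows that a polynomial loss needs neither a very large dimension nor a vanishing ridge.

**Theorem 2.** *(a) Take the Gaussian kernel or a Matérn kernel with $\nu\ge1$. For all $s\le n$ and $\varepsilon>0$, there are $n$ points in $\mathbb R^s$ and $\lambda>0$ such that $d\le s+2$ and $l_i(S)\ge1-\varepsilon$ whenever $i\in S$ and $|S|\le s$.*

*(b) Take the Gaussian kernel and fix $\delta\in(0,1/2)$. For all large $n$, there are $n$ points in dimension $O_\delta(\log n)$ and $\lambda\ge n^{-1-1/\delta}$ such that $d\le n^{1/2+\delta}$ and $l_i(S)\ge1/3$ whenever $i\in S$ and $|S|\le\sqrt n$.*

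*Proof.* (a) We first show that $\sum_{a\ge2}\alpha_a=o(\alpha_1)$ as $u\to0$. We have
$$\sum_{a\ge2}\alpha_a\le\int\min(1,t^2u^2)\,\mu(dt),\qquad \frac{\alpha_1}u\to\int t\,\mu(dt).$$
For the Gaussian kernel and for $\nu>1$, the mean of $\mu$ is finite and positive, and the first integral is $o(u)$ by dominated convergence. For $\nu=1$, the first integral is at most $2u$ and the mean is infinite.

Choose unit vectors in $\mathbb R^s$, any $s$ of which are linearly independent. There is then $\sigma>0$ with $U_S\succeq\sigma I$ for all $|S|\le s$. Put $\lambda=\varepsilon\sigma\alpha_1$. Then $K_S\succeq(\lambda/\varepsilon)I$, so $l_i(S)\ge1/(1+\varepsilon)$. For small $u$, (5) with $q=1$ gives $d\le s+2$.

(b) Let $B\ge2$ be a constant to be chosen, and set
$$p=\lceil4B\log n\rceil,\quad b=\Big\lceil\frac{\log n}{2\log B}\Big\rceil,\quad q=\lceil(1+\delta)b\rceil,\quad u=b\,n^{-1/(\delta b)},\quad\lambda=\alpha_b.$$
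For large $n$ we have $u/b\le1/2$ and $\lambda\ge e^{-b}(u/b)^b\ge n^{-1-1/\delta}$.

Take $n$ vectors satisfying (4), and let $f$ be the $i$-th column of $U^{\circ b}$. Then $f_i=1$, and $f_j^2\le B^{-b}\le n^{-1/2}$ for $j\neq i$. Since $K\succeq\lambda U^{\circ b}$, we also have $\lambda\|f\|_K^2\le1$. Hence $Q_S(f)\le3$, and (2) gives $l_i(S)\ge1/3$.

For $a>b$ we have $\alpha_a/\alpha_b\le(u/b)^{a-b}$. Therefore $\sum_{a>q}\alpha_a/\lambda\le(u/b)^{\delta b}=1/n$, and (5) gives $d\le\binom{p+q}q+1$. Finally,
$$\limsup_{n\to\infty}\frac{\log\binom{p+q}q}{\log n}\le\frac{1+\delta}2\cdot\frac{\log\big(e(1+8B\log B)\big)}{\log B},$$
which is less than $1/2+\delta$ for $B$ large enough. $\square$

On the data of part (b), the sampler keeps all $n$ points, whatever the partition into blocks of size at most $\sqrt n$. Part (a) is essentially the worst case for any kernel. Indeed, by eigenvalue interlacing, a partition into $n/s$ blocks always has $\hat d\le(n/s)d$.

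We turn to rough kernels. For $s\le n$ and $3/s\le\theta\le1$, define
$$L(\theta):=\frac{\log(n\theta)}{\log(s\theta)}=1+\frac{\log(n/s)}{\log(s\theta)}.$$
This function is nonincreasing in $\theta$.

**Theorem 3.** *Take a rough kernel, $3\le s\le n$ and $3/s\le\theta\le1$. There are $n$ points in dimension $O(\log n)$ and $\lambda>0$ such that*
$$l_i(S)\ge c\,\theta\quad\text{whenever } i\in S,\ |S|\le s,\qquad\text{while}\qquad \frac dn\le\frac{C\,\theta}{L(\theta)^\nu}.$$

*Proof.* Let $n_0=\lceil n\theta\rceil$ and $p=\lceil16\log n_0\rceil$. By (4), there are $n_0$ unit vectors in $\mathbb R^p$ at mutual distance at least $1$. Spread the $n$ points evenly over these locations, so that each location holds at most $2/\theta$ of them. Put $\tau=\log(s\theta)\ge1$ and $\lambda=1/(\theta\tau^\nu)$. By (6),
$$d\le\sqrt{n_0}+Cn\theta\,(\tau/\log n_0)^\nu\le C'n\theta\,L(\theta)^{-\nu}.$$

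Let $K'\preceq K$ be the Gram matrix of the kernel $\int_\tau^\infty e^{-t\|x-y\|^2}\rho(t)\,dt$. Its diagonal entries equal $\kappa:=\int_\tau^\infty\rho\ge c\tau^{-\nu}$. Let $f$ be the $i$-th column of $K'/\kappa$. Then $\|f\|_K^2\le1/\kappa$. Moreover, $f_j=1$ if $x_j=x_i$, and $0\le f_j\le e^{-\tau}$ otherwise. Hence
$$Q_S(f)\le\frac2\theta+se^{-2\tau}+\frac\lambda\kappa\le\frac C\theta,$$
and (2) concludes the proof. $\square$

Theorems 2 and 3 hold even if the blocks overlap. The next bound uses their disjointness.

**Theorem 4.** *Take a rough kernel, $n\ge3$ and $\log n\le s\le\sqrt n$. There are $n$ points in dimension $O(\log n)$ and $\lambda>0$ such that every partition into blocks of size at most $s$ has*
$$\hat d\ge\frac{n\log n}{130\,s},\qquad\text{while}\qquad d\le C\,\frac ns\,(\log n)^{1-\nu}.$$

*Proof.* Let $p=\lceil64\log n\rceil$, and let $Z$ be an $n\times p$ standard Gaussian matrix. For a nonempty set $S$ of rows, put $j_S=\lfloor\min(|S|,p)/64\rfloor$. Let $N_S$ be the Euclidean norm of the $j_S$ largest singular values of the submatrix formed by these rows.

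We use standard Gaussian estimates [18]. The variable $N_S$ is $1$-Lipschitz in $Z$ for the Frobenius norm, and
$$\mathbb E N_S\le\sqrt{j_S}\,\big(\sqrt{|S|}+\sqrt p\big)\le\tfrac14\sqrt{|S|p}.$$
By concentration, $N_S^2>|S|p/4$ has probability at most $e^{-|S|p/32}\le n^{-2|S|}$. A given row has squared norm below $p/2$ with probability at most $e^{-p/16}\le n^{-4}$. Summed over all sets and rows, these probabilities total at most $1/(n-1)+n^{-3}<1$.

Fix $Z$ avoiding all these events, and let $x_j=z_j$ be its normalized rows. Normalization multiplies singular values by at most $\sqrt{2/p}$. So for every $S$, the $j_S$ largest eigenvalues of $U_S$ sum to at most $|S|/2$.

Put $\lambda'=s/\log n\ge\max(1,s/p)$ and $\lambda=\alpha_1\lambda'$. Here $u=2$, so $\alpha_1>0$ depends only on $\nu$. Let $|S|\le s$. The number of eigenvalues of $U_S$ above $64\lambda'$ is at most $|S|/(64\lambda')$, hence at most $j_S$. The remaining eigenvalues therefore sum to at least $|S|/2$. Since $K_S\succeq\alpha_1U_S$,
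$$\sum_{i\in S}l_i(S)\ge\operatorname{tr}\big(U_S(U_S+\lambda'I)^{-1}\big)\ge\frac{|S|}{130\lambda'}.$$
Summing over the blocks gives the first claim. The second follows from (6) with $n_0=n$, since $\sqrt n\le n/s$. $\square$

## 4 Greedy blocks attain the bound for rough kernels

Throughout this section the kernel is rough. We show that Theorem 3 cannot be improved, using the following rule.

> **Data:** points $x_1,\dots,x_n$, an index $i$, a size $s\le n$, a ridge $\lambda>0$.
> **Result:** an overestimate $\theta_i$ of $l_i$.
> Set $S_1=\{i\}$.
> For $a=1,\dots,s-1$: choose $j\notin S_a$ minimizing $l_i(S_a\cup\{j\})$, and set $S_{a+1}=S_a\cup\{j\}$.
> Return $\theta_i=l_i(S_s)$.
>
> **Algorithm 1:** Greedy block for one point.

With partial Cholesky updates, as in [16], this takes $O(ns)$ kernel evaluations and $O(ns^2)$ operations for one index. We use it to prove tightness, and do not propose it as a faster way to obtain all $n$ scores.

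By (2), a lower bound on $l_i$ requires a vector that equals $1$ at $i$, is very small elsewhere, and has a small norm. The greedy rule supplies a vector whose entries outside the block are only moderately small. We then apply a polynomial to it that shrinks these entries while increasing the norm very little.

The first step is in the spirit of greedy approximation theory [19]. The polynomial is the majority polynomial used for error reduction [20]. Shrinking inner products by taking powers is also a known device [21, 22].

**Lemma 5.** *Let $s\ge2$ and $\theta=\theta_i$. There are a set $S\ni i$ and a vector $f$ with $f_i=1$, $Q_S(f)\le1/\theta$, and*
$$f_j^2\le\frac2{s\theta}\Big(1+\frac{2(1-K_{ij})}\lambda\Big)\qquad\text{for all } j\notin S.$$

*Proof.* The numbers $1/l_i(S_a)$ are positive and nondecreasing, and the last one is $1/\theta$. So some step $a<s$ increases them by at most $2/(s\theta)$. Let $S=S_a$, and let $f$ be the minimizer in (2). Then $Q_S(f)\le1/\theta$.

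Fix $j\notin S$. Let $f'$ be the minimizer for $S\cup\{j\}$, and put $\Delta=f'-f$. Since $\Delta_i=0$, optimality of $f$ gives $Q_S(f')=Q_S(f)+Q_S(\Delta)$. The greedy step has the largest possible increase, so
$$(f'_j)^2+\lambda\|\Delta\|_K^2\le Q_{S\cup\{j\}}(f')-Q_S(f)\le\frac2{s\theta}.$$
By (1), $|f_j|\le|f'_j|+\sqrt{2(1-K_{ij})}\,\|\Delta\|_K$. The Cauchy–Schwarz inequality concludes the proof. $\square$

We next need three norm estimates that do not depend on the dimension. Let $y_1,\dots,y_n$ be any points with $y_i=0$, and define
$$G_t=\big[e^{-t\|y_j-y_{j'}\|^2}\big]_{j,j'},\quad w_t=\big(e^{-t\|y_j\|^2}\big)_j,\quad M=\int_0^\infty G_t\,\rho(t)\,dt,\quad g=\int_1^2w_t\,dt.$$
Let $D$ be the linear map $f\mapsto f-f_i\mathbf 1$.

**Lemma 6.** *(a) For all vectors $f,f'$, we have $\|ff'\|_M\le3\|f\|_M\|f'\|_M$.*

*(b) Let $q\ge1$, and let $\pi\le1/q$ be a probability density supported in $[1,6q]$. Then $\|\int\pi(t)w_t\,dt\|_M^2\le Cq^\nu$.*

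*(c) We have $(gg^T)\circ\int_0^\infty DG_tD^T\,t^{-1-\nu}dt\preceq C_1M$.*

*Proof.* We repeatedly use the Schur product theorem. If $Y$ is the matrix of inner products of the $y_j$, then
$$G_t=(w_tw_t^T)\circ\sum_{a\ge0}\frac{(2t)^a}{a!}Y^{\circ a}\succeq w_tw_t^T. \tag{7}$$

(a) For $t/2\le u\le t$ we have $\rho(u)\le2^{1+\nu}\rho(t)$. Hence
$$(\rho*\rho)(t)=2\int_{t/2}^t\rho(u)\rho(t-u)\,du\le8\rho(t).$$
Since $G_t\circ G_u=G_{t+u}$, this gives $M\circ M\preceq8M$. Therefore $(ff')(ff')^T\preceq8\|f\|_M^2\|f'\|_M^2M$.

(b) By Cauchy–Schwarz and (7), the squared norm is at most $\int\pi^2/\rho$. This is at most $q^{-1}\max_{[1,6q]}(1/\rho)\le Cq^\nu$.

(c) A direct computation gives
$$DG_tD^T=(G_t-w_tw_t^T)+(\mathbf 1-w_t)(\mathbf 1-w_t)^T.$$
Put $J_t=[1,2]\cup[1+t,2+t]$. We bound the two terms separately.

For $\tau\in[1,2]$, comparing the terms $a\ge1$ of (7) shows that
$$(w_\tau w_\tau^T)\circ(G_t-w_tw_t^T)\preceq\frac t{t+\tau}G_{t+\tau}.$$
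Since $gg^T\preceq\int_1^2w_\tau w_\tau^T\,d\tau$, it follows that
$$(gg^T)\circ(G_t-w_tw_t^T)\preceq\min(t,1)\int_{J_t}G_u\,du.$$

Next, $g(\mathbf 1-w_t)=\int_1^2w_u\,du-\int_{1+t}^{2+t}w_u\,du$. This is an integral of $\pm w_u$ over a subset of $J_t$ of length $2\min(t,1)$. By Cauchy–Schwarz and (7), its outer product with itself is at most $2\min(t,1)\int_{J_t}G_u\,du$.

The left side of (c) is thus at most $\int\omega(u)G_u\,du$, where
$$\omega(u)=3\int_{\{t:\,u\in J_t\}}\min(t,1)\,t^{-1-\nu}\,dt.$$
The function $\omega$ vanishes for $u<1$. It is bounded, because $0<\nu<1$. For $u\ge4$, it is at most $3(u/2)^{-1-\nu}$. Hence $\omega\le C_1\rho$. $\square$

**Theorem 7.** *For a rough kernel, there is a constant $C_0\ge3$ with the following property. For any $n$ points in any dimension, any $\lambda>0$, any $s\le n$ and any $i$, if the output of Algorithm 1 satisfies $\theta_i\ge C_0/s$, then*
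$$l_i\le\theta_i\le C\,L(\theta_i)^\nu\,l_i .$$

*Proof.* The first inequality follows from (2). Write $\theta=\theta_i$, and take $S$ and $f$ from Lemma 5.

*Step 1: rescaling.* Let $A\ge1$ be a constant to be fixed, and define $T$ by $T^\nu=A/(\lambda\theta)$. Since $\theta\le1/(1+\lambda)$, we have $T\ge1$. We apply Lemma 6 to the points $y_j=\sqrt T(x_j-x_i)$. A change of variable gives
$$K=\int G_t\,T\rho(Tt)\,dt,\qquad T^{-\nu}\rho(t)\le T\rho(Tt)\le T^{-\nu}t^{-1-\nu}. \tag{8}$$
In particular, $M\preceq T^\nu K$.

Split $g=b+v$, where $b=gf$ and $v=g(\mathbf 1-f)$. We have $\|f\|_K^2\le1/(\lambda\theta)=T^\nu/A$ and $\mathbf 1-f=-Df$. So (8) and Lemma 6(c) give
$$vv^T\preceq\frac{T^\nu}A\,(gg^T)\circ(DKD^T)\preceq\frac{C_1}AM.$$
By Lemma 6(b) with $q=1$, there is a constant $C_2$ with $\|g\|_M+1\le C_2$. Fix $A$, depending only on $\nu$, so that $\|v\|_M\le1/(36C_2)$. Then $\|b\|_M\le C_2$. By (1), $|v_j|\le1$, and hence $|b_j|\le2$, for all $j$.

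By (8), $1-K_{ij}\le CT^{-\nu}\|y_j\|^{2\nu}$. Also $T^{-\nu}/\lambda=\theta/A\le1$ and $0<g_j\le e^{-\|y_j\|^2}$. Lemma 5 therefore gives, for $j\notin S$,
$$64\,b_j^2\le\frac{128}{s\theta}\,e^{-2\|y_j\|^2}\big(1+C\|y_j\|^{2\nu}\big)\le\frac{C_3}{s\theta}\le(s\theta)^{-1/2}, \tag{9}$$
where we have set $C_0=\max(3,C_3^2)$.

*Step 2: the test vector.* Let $q=\lceil2L(\theta)\rceil\le3L(\theta)$ and $h=q^{-1}\int_q^{2q}w_t\,dt$. Define
$$F=h\sum_{a=q}^{2q-1}\binom{2q-1}a b^av^{2q-1-a},\qquad R=\sum_{a=0}^{q-1}\binom{2q-1}ab^av^{2q-1-a}.$$
By the binomial theorem, $F=h(g^{2q-1}-R)$. Since $h_i=b_i=1$ and $v_i=0$, we have $F_i=1$.

*Step 3: its norm.* Each product in $R$ has $2q-1$ factors, at least $q$ of which equal $v$. The binomial coefficients sum to at most $4^q$. By Lemma 6(a),
$$\|R\|_M\le4^q\,9^q\,C_2^{\,q}\,\|v\|_M^q\le1.$$

Both $h$ and $hg^{2q-1}$ have the form required by Lemma 6(b). For the second, $\pi$ is the convolution of the uniform density on $[q,2q]$ with $2q-1$ uniform densities on $[1,2]$. Hence
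$$\|F\|_M\le\|hg^{2q-1}\|_M+3\|h\|_M\|R\|_M\le Cq^{\nu/2}.$$
It follows that
$$\lambda\|F\|_K^2\le\lambda T^\nu\|F\|_M^2\le Cq^\nu/\theta. \tag{10}$$

*Step 4: its entries.* The definition of $F$, with $|b_j|\le2$, $|v_j|\le1$ and $0<h_j\le1$, gives $|F_j|\le(8|b_j|)^q$. Since $|R_j|\le\|R\|_M\le1$, we also have $|F_j|\le2$. Together these imply $|F_j|\le16|b_j|\le16|f_j|$, so
$$\sum_{j\in S}F_j^2\le256/\theta.$$
For $j\notin S$, (9) and the choice of $q$ give $F_j^2\le(s\theta)^{-q/2}\le1/(n\theta)$. These entries contribute at most $1/\theta$ in total.

Inserting $F$ in (2) for the whole data set and using (10), we obtain $1/l_i\le(257+Cq^\nu)/\theta$. $\square$

A threshold of order $1/s$ is necessary. If all points coincide, then $\theta_i=1/(s+\lambda)$ and $l_i=1/(n+\lambda)$.

We can now combine the bounds. Let $l_i^*:=\min\{l_i(S):i\in S,\ |S|\le s\}$ be the best block score.

**Corollary 8.** *Take a rough kernel and $s\le n$.*

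*(a) There is $c_0>0$ such that the following holds for $C_0/s\le\theta\le c_0$. The supremum of $l_i^*/l_i$, over all dimensions, all sets of $n$ points, all $\lambda>0$ and all $i$ with $l_i^*\ge\theta$, lies between $cL(\theta)^\nu$ and $CL(\theta)^\nu$.*

*(b) For every data set, every $\lambda>0$ and every $W\ge C_0$,*
$$\sum_i\theta_i\le C\Big(\frac{\log n}{\log W}\Big)^\nu d+\frac{nW}s.$$
*In particular, if $s\ge\sqrt n$ and $n^\delta\ge C_0$, then $\sum_i\theta_i\le C\delta^{-\nu}d+n^{1/2+\delta}$.*

*(c) For large $n$ and $\log n\le s\le\sqrt n$, on the data of Theorem 4, every partition into blocks of size at most $s$ has $\hat d\ge c(\log\log n)^\nu\sum_i\theta_i$.*

*Proof.* (a) If $l_i^*\ge\theta$, then $\theta_i\ge l_i^*\ge\theta$. The upper bound follows from Theorem 7, since $L$ is nonincreasing. For the lower bound, let $c_0\le1$ be the constant $c$ of Theorem 3, and apply that theorem at level $\theta/c_0$. Every index then has $l_i^*\ge\theta$, and some index has $l_i\le d/n$. It remains to note that $L(\theta/c_0)\ge cL(\theta)$, because $s\theta\ge3$.

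(b) For each $i$, either $\theta_i<W/s$, or Theorem 7 applies with $L(\theta_i)\le\log n/\log W$. Sum over $i$. For the second claim, take $W=n^\delta$.

(c) Take $W=\sqrt{\log n}$ in (b), and use the bound on $d$ from Theorem 4. This gives
$$\sum_i\theta_i\le \frac{C\,n\log n}{s\,(\log\log n)^\nu}.$$
Compare with the lower bound on $\hat d$ in the same theorem. $\square$

## 5 Conclusion

For the Gaussian kernel and Matérn kernels with $\nu\ge1$, no choice of blocks removes the additive term of order $n$ from the worst-case guarantee of DAC when $s=o(n)$. For rough Matérn kernels, the worst-case loss of the best block has order $(\log(n\theta)/\log(s\theta))^\nu$ for scores at level $C/s\le\theta\le c$, and the upper bound holds in every dimension.

That upper bound uses one block per point, and Corollary 8(c) shows that partitions cannot always match it. The example behind this separation has $d$ within a logarithmic factor of $n/s$. We leave open whether, for rough kernels, some partition achieves a constant factor when $s=\sqrt n$ and $d\ge n^{1/2+\delta}$. Another open question is how to find good blocks for all points at once in subquadratic time.
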